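\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Best Priority List for Two Identical Parallel Machines with a Server and Equal Loading--Unloading Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two identical machines share a server that loads every job and unloads it as soon as it has been processed. All server operations take the same positive integer time \(s\), processing times are positive integers, and the makespan is to be minimised. Hasani and Werner analysed list scheduling for this problem with an arbitrary list and with the longest-processing-time list. We determine how far their guarantees can be improved by choosing another list. For every \(s\ge1\), the best of all lists has worst-case ratio exactly \(\max\{5/4,(8s+1)/(6s+2)\}\), in the supremum sense. This value is \(5/4\) for \(s\le3\) and then increases towards \(4/3\). No priority rule can do better, whatever its running time. We also construct in \(O(n\log n)\) time a list of the \(n\) jobs whose makespan is at most \(5/4\) times the optimum plus \(8s\).
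\end{abstract}
\noindent\textbf{Keywords:} Scheduling; Parallel machines; Common server; Priority rules; Worst-case analysis.

\section{Introduction}
\label{sec:intro}

On identical parallel machines without further resources, makespan minimisation is a matter of finding the right job order. If the jobs are listed by their start times in an optimal schedule, list scheduling returns an optimal schedule. This is one reason why heuristics for more complicated systems, such as cells in which one robot tends several machines, also work with job lists. For those systems, one has to ask how much is lost by the restriction to lists.

We answer this question for problem \(P2,S1\mid s_j=t_j=s\mid C_{\max}\). A job \(J_j\) is loaded for \(s\) time units, processed for \(p_j\) time units, and unloaded for \(s\) time units, with no waiting in between. It holds one of two machines during all three operations. Loading and unloading also need the single server.

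List scheduling (LS) takes the jobs in list order. It appends each job to the machine with the smaller completion time and starts it as early as the server permits. A \emph{priority rule} is any procedure that inspects the whole instance and supplies the list. The longest-processing-time rule (LPT) is the standard example. The difficulty in this model is that the start of a job also fixes its unloading. An early start can put that unloading in the way of the next loading, and there need not be a list that produces the required delay.

Three lines of earlier work are relevant. The worst-case analysis of LS and LPT goes back to \citet{graham1966,graham1969}. Parallel machines with a server that only loads were studied by \citet{kravchenko1997} and \citet{hall2000}, mainly with regard to complexity.

The third line, and the closest one, concerns a server that both loads and unloads. For two machines and \(s=1\), \citet{jiang2015} obtained the tight ratios \(12/7\) for LS and \(4/3\) for LPT. For \(s\ge2\), \citet{hasani2026a} proved
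\[
\rho_{\mathrm{LS}}(s)=2,
\qquad
\frac{11s+2}{8s+1}\le\rho_{\mathrm{LPT}}(s)\le\frac{13s-2}{8s},
\]
and showed that LPT has ratio \((11s-3)/(8s-2)\) when all \(p_j\ge s\). Both rules were analysed for unit server times and three or more machines by \citet{hasani2026b}. For job-dependent server times, \citet{elidrissi2023} developed metaheuristics that search over job permutations and schedule each job as soon as possible. We are not aware of an earlier worst-case bound for the best list in this model.

Our contributions are as follows. First, we give two constructions on which every list is bad. Both satisfy \(p_j\ge s\). They limit every priority rule, and hence every metaheuristic that evaluates permutations by LS.

Second, we prove that these constructions are the worst possible. The ratio of the best list is
\[
\rho_{\mathrm{best}}(s)=\max\left\{\frac54,\frac{8s+1}{6s+2}\right\},
\qquad s\ge1.
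\]
Thus, the ratios of LS and LPT can be improved for every \(s\) by a better list, but only down to this value. The proof cuts an optimal schedule into groups of jobs, called bundles, that LS handles like single jobs. It then balances and reorders these bundles.

Third, we give an \(O(n\log n)\) priority rule with the best possible asymptotic ratio \(5/4\). Combined with enumeration for instances of bounded size, it attains \(\rho_{\mathrm{best}}(s)\) for \(s\ge4\), and \(5/4+\varepsilon\) for \(s\le3\) and any fixed \(\varepsilon>0\).

Section~\ref{sec:prelim} fixes the notation and describes one step of LS. Section~\ref{sec:bundles} introduces bundles. Section~\ref{sec:best} establishes the exact ratio, with one case analysis deferred to the appendix. Section~\ref{sec:rule} presents the new rule, and Section~\ref{sec:conclusion} concludes.

\section{Problem definition and preliminaries}
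\label{sec:prelim}

There are \(n\) jobs, and \(s,p_1,\ldots,p_n\) are positive integers. The \emph{length} of \(J_j\) is \(e_j=p_j+2s\), and \(E=\sum_je_j\). A job started at time \(\sigma\) occupies a machine during \([\sigma,\sigma+e_j)\), and the server during the first and the last \(s\) time units of this interval.

Given a list \(\pi\), LS assigns the next job to the machine with the smaller current completion time, breaking ties by index. The job starts at the earliest time, not before that completion time, at which both of its server operations are feasible. Let \(C_\pi\) be the resulting makespan and \(C^*\) the optimal makespan. We define
\[
\rho_{\mathrm{best}}(s)=\sup\,\min_\pi\frac{C_\pi}{C^*},
\]
where the supremum ranges over all instances with server time \(s\).

\emph{In all lemmas and proofs, time is measured in units of \(s\).} A server operation then takes one unit, and every job length is a multiple of \(1/s\) greater than \(2\). The theorems are stated in the original units. A job is \emph{short} if its normalised length is less than \(3\), and \emph{long} otherwise. We often refer to a job by its length, and we write \(a^+=\max\{a,0\}\).

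The server performs \(2n\) operations, and one machine is idle during the first and during the last of them. As in \citet[Lemma~1]{hasani2026a}, this gives
\begin{equation}
C^*\ge2n,\qquad C^*\ge\frac E2+1.
\label{eq:lb}
\end{equation}

Consider a nonempty partial LS schedule with makespan \(c_2\). Let \(c_1\) be the earliest time at which the machine selected next is available and all server operations except the last unloading have ended. The \emph{gap} is \(\Delta=c_2-c_1\), with \(\Delta=0\) for the empty schedule. The schedule is \emph{closed} if \(\Delta<2\). Its \emph{idle time} \(I\) is twice its makespan minus the total length of its jobs. The next lemma restates the insertion rules of \citet[Section~5.1]{hasani2026a} in these terms.

\begin{lemma}[One insertion]
\label{lem:step}
Appending a job of length \(e\) has the following effect.
\begin{center}
\begin{tabular}{llcc}
& Condition & New gap & Change of \(I\)\\ \hline
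\textup{(L1)} & \(\Delta<2\) & \(e-1\) & \(e\)\\
\textup{(L2)} & \(\Delta\ge2\), \(e\le\Delta-1\) & \(\Delta-e\) & \(-e\)\\
\textup{(L3)} & \(\Delta\ge2\), \(e\ge\Delta+1\) & \(e-\Delta\) & \(e-2\Delta\)\\
\textup{(L4)} & \(\Delta\ge2\), \(|e-\Delta|<1\), \(e\ge3\) & \(1\) & \(2-e\)\\
\textup{(L5)} & \(\Delta\ge2\), \(|e-\Delta|<1\), \(e<3\) & \(e-1\) & \(e\)
\end{tabular}
\end{center}
After \textup{(L4)} and \textup{(L5)}, the schedule is closed.
\end{lemma}

\begin{proof}
The first job obeys (L1). Assume inductively that no job can start on the selected machine before \(c_1\). The only server operation after \(c_1\) is the pending unloading \([c_2-1,c_2)\). If \(\Delta<2\), no loading fits before it, and the job starts at \(c_2\). In (L2) and (L3), the start \(c_1\) is feasible.

In the remaining cases, the new unloading must follow the pending one, so the start is at least \(c_2+1-e\). A loading at that time ends by \(c_2-1\) exactly when \(e\ge3\). If \(e<3\), the job starts at \(c_2\).

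The table follows from these start times. The new value of \(c_1\) is the completion time of the machine selected next, unless the job started at \(c_2\). In that case it is \(c_2+1\), and the loading \([c_2,c_2+1)\) prevents an earlier start.
\end{proof}

\section{Bundles and chains}
\label{sec:bundles}

A \emph{bundle} consists of one job, its \emph{host}, and a possibly empty set of other jobs, its \emph{guests}. Its \emph{free length} \(f\) is the length of the host minus the total length of the guests, and we require \(f\ge2\). A bundle is \emph{bare} if it has no guests. It is \emph{thin} if \(f<3\), and \emph{thick} otherwise. To list a bundle means to list its host and then its guests in any order.

\subsection{Bundles in list schedules}

A bundle \emph{fits} if the current gap satisfies \(\Delta<2\) or \(\Delta\le f-1\).

\begin{lemma}[Bundle insertion]
\label{lem:fit}
A bundle that fits changes the gap and the idle time as a single job of length \(f\) would, that is, by \textup{(L1)} or \textup{(L3)} with \(e=f\).
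\end{lemma}

\begin{proof}
The host is inserted by (L1) or (L3). The resulting gap exceeds the total length of the guests by \(f-1\) or by \(f-\Delta\), and hence by at least \(1\). Every guest is therefore inserted by (L2), which subtracts its length from both the gap and the idle time.
\end{proof}

\begin{lemma}[Sorted lists]
\label{lem:sorted}
Let thick bundles with free lengths \(b_1\le\cdots\le b_{2h}\) be appended in this order to a closed schedule. Put \(d_j=b_{2j}-b_{2j-1}\) and \(d=\sum_jd_j\). Then every bundle fits, the idle time increases by at most \(2h+d\), and the final gap is at most \(1+d\). The schedule is not closed after any odd-numbered bundle. It is closed after bundle \(2j\) if and only if \(d_1,\ldots,d_j<1\).
\end{lemma}

\begin{proof}
We use induction over the pairs. If the schedule is closed before pair \(j\), the two bundles produce the gaps \(b_{2j-1}-1\ge2\) and \(1+d_j\). Together they add \(2+d_j\) to \(I\). Otherwise,
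\[
2\le\Delta\le1+\sum_{i<j}d_i\le1+b_{2j-1}-b_1\le b_{2j-1}-2.
\]
Both bundles then fit and produce the gaps \(b_{2j-1}-\Delta\ge2\) and \(\Delta+d_j\ge2\). Together they add \(d_j\) to \(I\).
\end{proof}

\subsection{Bundles in arbitrary schedules}

Every feasible schedule defines bundles through containment, a relation also used in the strong NP-hardness proof of \citet{hasani2026a}. A job is a host if its execution interval is not contained in that of another job. At most two jobs are active at a time. Hence every other job is contained in exactly one job, which is a host, and we make it a guest of that host.

Order the hosts by start time. This is also their order of completion, and only consecutive hosts can overlap. A \emph{chain} is a maximal sequence of bundles in which consecutive hosts overlap. Different chains occupy disjoint time intervals.

\begin{lemma}[Chain structure]
\label{lem:chain}
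Consider a chain with free lengths \(\varphi_1,\ldots,\varphi_m\) in chronological order and total guest length \(\Gamma\). Let \(o_i\) be the length of the overlap of hosts \(i\) and \(i+1\), and put \(o_0=o_m=1\). Then \(o_i\ge2\) for \(0<i<m\), and
\[
\eta_i:=\varphi_i-o_{i-1}-o_i\ge0,\qquad i=1,\ldots,m.
\]
The duration of the chain is
\begin{equation}
\Gamma+1+\frac12\sum_{i=1}^m(\varphi_i+\eta_i).
\label{eq:chain}
\end{equation}
In particular, \(\varphi_i\ge4\) for \(1<i<m\), and a thin bundle forms a chain by itself. A chain of thick bundles has duration at least \(\Gamma+\sum_i\max\{2,\varphi_i/2\}\).
\end{lemma}

\begin{proof}
An overlap contains the loading of the later host and the unloading of the earlier one, so \(o_i\ge2\). The interval of host \(i\) contains the following pairwise disjoint parts: its guests, its left overlap (its own loading if \(i=1\)), and its right overlap (its own unloading if \(i=m\)). Thus, \(\eta_i\ge0\).

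The duration is \(\Gamma+\sum_i\varphi_i-\sum_{0<i<m}o_i\), which equals \eqref{eq:chain}. For the last claim, at most two free lengths are below \(4\), and these are at least \(3\).
\end{proof}

\section{The performance of the best list}
\label{sec:best}

\begin{theorem}[Exact ratio of the best list]
\label{thm:main}
For problem \(P2,S1\mid s_j=t_j=s\mid C_{\max}\) with positive integer processing times and every integer \(s\ge1\),
\[
\boxed{\rho_{\mathrm{best}}(s)=\max\left\{\frac54,\frac{8s+1}{6s+2}\right\}.}
\]
The supremum is the same on the subclass with \(p_j\ge s\) for all \(j\).
\end{theorem}

The proof takes up this section and Appendix~\ref{app:odd}.

\subsection{Two lower-bound constructions}
\label{subsec:lower}

Take \(2h\) jobs of length \(4\). There is essentially one list. By (L1) and (L3), each pair of jobs adds \(5\) to the makespan and leaves the gap \(1\). Hence \(C_\pi=5h\).

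Now start job \(j\) at time \(2(j-1)\) instead, using the machines alternately. All loadings begin at even times and all unloadings at odd times, so this schedule is feasible. Therefore,
\[
\min_\pi\frac{C_\pi}{C^*}\ge\frac{5h}{4h+2}\longrightarrow\frac54.
\]

For the second construction, let \(s\ge2\) and \(\delta=1/s\). Take three jobs of lengths \(3+\delta\), \(4\), \(3+\delta\). Start them at times \(0\), \(1+\delta\), \(3+\delta\), with the first and third on the same machine. The server operations begin at
\[
0,\quad1+\delta,\quad2+\delta,\quad3+\delta,\quad4+\delta,\quad5+2\delta.
\]
Thus, \(C^*\le6+2\delta\). There are three different lists, and Lemma~\ref{lem:step} gives the following values.
\begin{center}
\begin{tabular}{lccc}
List & Makespan after two jobs & Gap after two jobs & \(C_\pi\)\\ \hline
\((3+\delta,\,4,\,3+\delta)\) & \(5\) & \(2-\delta\) & \(8+\delta\)\\
\((4,\,3+\delta,\,3+\delta)\) & \(5\) & \(1\) & \(8+\delta\)\\
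\((3+\delta,\,3+\delta,\,4)\) & \(4+\delta\) & \(1\) & \(8+\delta\)
\end{tabular}
\end{center}
Every list therefore has ratio at least \((8s+1)/(6s+2)\). This exceeds \(5/4\) exactly when \(s\ge4\). Both constructions use only long jobs, which proves the lower bounds in Theorem~\ref{thm:main}.

\subsection{Balanced bundles}
\label{subsec:balanced}

For the upper bound, consider the bundles of an optimal schedule. Let \(H\) be the total length of the hosts of its thin bundles. Listing these bundles first takes time \(H\) and leaves a closed schedule.

By Lemma~\ref{lem:chain}, the other chains can be concatenated into a schedule of length at most \(C^*-H\). That schedule is optimal for its jobs, since any schedule for them can be preceded by the thin bundles. We may therefore assume that all bundles of the optimal schedule are thick.

Let \(z\) be the largest free length, attained by a bundle \(Z\). We apply the following moves as long as possible, updating \(z\) and \(Z\) after each one. They resemble the jump moves used for load balancing by \citet{finn1979}.
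\begin{enumerate}
\item[(M1)] If a bare bundle has length \(g\le z-3\), make its job a guest of \(Z\).
\item[(M2)] If a bundle of free length \(f\) has a guest \(g\) with \(f+g<z\), transfer this guest to \(Z\).
\end{enumerate}
Both moves keep all bundles thick. The first reduces their number. The second keeps their number and reduces the sum of the squared free lengths. Hence the process stops.

Denote the final bundles by \(B_1,\ldots,B_k\), with free lengths \(f_1\le\cdots\le f_k\). If \(k=1\), listing \(B_1\) is optimal. For \(k\ge2\), put
\[
x=f_1,\qquad y=f_2,\qquad z=f_k,\qquad D=z-x,\qquad R=C^*-2k.
\]
We give a guest \(g\) the weight \(\omega(g)=\min\{g,(g+3)/2\}\). This function is increasing, equals \(g\) for short guests, and is at least \(g/2+1\).

\begin{lemma}[Balance properties]
\label{lem:balance}
The final bundles have the following properties.
\begin{enumerate}
\item[\textup{(a)}] If \(B_i\) is bare, then \(f_i>z-3\). Every guest \(g\) of \(B_i\) satisfies \(f_i+g\ge z\). In particular, every host is longer than \(z-3\).
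\item[\textup{(b)}] We have \(R\ge\sum_ir_i\), where
\[
r_i:=\frac{(f_i-4)^+}{2}+\sum_{g\text{ guest of }B_i}\omega(g)\ \ge\ \frac{(z-7)^+}{2}.
\]
\item[\textup{(c)}] If \(B_1\) has a guest, then \(D\le2+R/2\).
\item[\textup{(d)}] If a move was made, then there is a guest. If, in addition, \(z\le5\), then there is a long guest.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because no move is possible.

For (b), consider
\[
W=\sum_{\text{bundles}}\max\{2,f/2\}+\sum_{\text{guests}}\omega(g).
\]
Initially, \(W\le C^*\) by Lemma~\ref{lem:chain}. Move (M1) changes \(W\) by at most
\[
\frac{g+3}{2}-2+\frac{z-g+1}{2}-\frac z2=0.
\]
Move (M2) replaces \(f,z\) by two numbers between them with the same sum, so it does not increase \(W\), by convexity. At the end, \(W=2k+\sum_ir_i\). A bare bundle has \(r_i\ge(z-7)/2\) by (a). A bundle with a guest \(g\) has
\[
r_i\ge\frac{f_i-4}{2}+\frac g2+1\ge\frac{z-2}{2}.
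\]

For (c), note that \(z\ge D+3\). If \(k\ge4\), then \(B_1\), \(B_k\) and two further bundles give
\[
R\ge\frac{z-2}{2}+\frac{z-4}{2}+(z-7)=2z-10\ge2D-4.
\]
Let \(k\le3\). The hosts of \(B_1\) and \(B_k\) have length at least \(z\), and a guest of \(B_1\) has length at least \(D\). Two of these three jobs share a machine. Hence \(C^*\ge2D+3\) and \(R\ge2D-3\).

For (d), a guest remains a guest under both moves, and (M1) creates a long guest. If only (M2) was used, the last move created a free length \(f+g>5\).
\end{proof}

\subsection{The upper bound}

For a complete list \(\pi\) with idle time \(I\), define its \emph{excess} by \(X=I-k\). From \eqref{eq:lb}, we get
\begin{equation}
C_\pi=\frac{E+k+X}{2}\le C^*-1+\frac{k+X}{2}
=\frac54C^*+\frac12\left(X-2-\frac R2\right).
\label{eq:excess}
\end{equation}
We call a list \emph{good} if \(X\le2+R/2\). A good list has ratio at most \(5/4\). Since \(R\ge0\), every list with \(X\le2\) is good.

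\begin{lemma}
\label{lem:even}
If \(k\) is even, there is a good list.
\end{lemma}

\begin{proof}
Let \(d=\sum_j(f_{2j}-f_{2j-1})\le D\). By Lemma~\ref{lem:sorted}, the list \(B_1,\ldots,B_k\) has \(X\le d\). It is good if \(B_1\) has a guest, by Lemma~\ref{lem:balance}(c). Otherwise, \(D<3\). The list is then good if \(d\le2\), and also if any guest exists, because a guest gives \(R\ge2\).

It remains to treat bare bundles with \(2<d\le D<3\). List \(B_k\) and then \(B_1\). By (L1) and (L2), the idle time is \(D\) and the gap is \(D-1<2\). Continue with \(B_2,\ldots,B_{k-1}\), whose pair differences sum to \(D-d\). This gives \(X\le2D-d-2<2\).
\end{proof}

For odd \(k\), one bundle has no partner, and its position in the list matters. The following two lemmas are proved in Appendix~\ref{app:odd}.

\begin{lemma}
\label{lem:wide}
If \(k\ge3\) is odd and \(D\ge1\), there is a good list.
\end{lemma}

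\begin{lemma}
\label{lem:narrow}
If \(k\ge3\) is odd and \(D<1\), there is a list with
\[
C_\pi\le\frac54C^*+\frac\theta2,\qquad\text{where }\theta=\left(1-\frac3s\right)^+.
\]
Moreover, \(C^*\ge6+2/s\) if \(s\ge4\).
\end{lemma}

For \(s\le3\), we have \(\theta=0\), and the three lemmas give the ratio \(5/4\). For \(s\ge4\), they give a ratio of at most
\[
\frac54+\frac{1-3/s}{2(6+2/s)}=\frac{8s+1}{6s+2}.
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

\section{The bundle rule}
\label{sec:rule}

The lists in Section~\ref{sec:best} are derived from an optimal schedule. The following \emph{bundle rule} (BR) constructs its bundles directly. Its first step is a smallest-first packing, as used by \citet{coffman1978} for equal bins. We assume that a long job exists, since otherwise no two jobs can overlap and every list is optimal. The current largest free length is again denoted by \(z\).

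\begin{enumerate}
\item Make every long job the host of a bundle. Visit the hosts in non-decreasing order of length. Repeatedly give the current host the shortest unassigned short job, as long as its free length stays at least \(3\).
\item While some host has length at most \(z-3\), move one of its guests to a bundle of free length \(z\). If it has no guest, make the host itself a guest of that bundle.
\item If exactly two bundles remain, move guests one at a time from the bundle with the smaller free length to the other one. Stop as soon as the former is bare or the difference of the free lengths is at most the length of some guest of either bundle.
\item List the unassigned short jobs, followed by the bundles in non-decreasing order of free length.
\end{enumerate}

All bundles stay thick, and \(z\) does not increase in Steps 2 and 3. A host that receives a job in Step 2 has length at least \(z\), so it never gives one away later in that step. Each job is therefore moved at most once in Step 2.

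If moving a guest \(g\) in Step 3 reverses the order of the free lengths, their new difference is less than \(g\), and the step ends. Hence BR makes \(O(n)\) moves. With a heap, it needs \(O(n\log n)\) arithmetic operations and comparisons.

\begin{lemma}[Unassigned short jobs]
\label{lem:packing}
Let \(k_0\) be the number of long jobs, and let \(T\) be the total length of the short jobs left unassigned in Step 1. Then
\[
\frac{E+k_0+T}{2}\le\frac54C^*+\frac14.
\]
\end{lemma}

\begin{proof}
Let \(V\) be the total length assigned in Step 1. The left-hand side equals \(\Psi-V/2\), where
\[
\Psi=\sum_{e_j\ge3}\frac{e_j+1}{2}+\sum_{e_j<3}e_j.
\]
Let \(V^*\) be the largest total length of short jobs that can be assigned to long jobs when a job of length \(e\) has capacity \(e-3\). It suffices to show
\begin{equation}
\Psi\le\frac54C^*+\frac{V^*}{4}
\qquad\text{and}\qquad
V^*\le2V+1.
\label{eq:packing}
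\end{equation}

Consider a bundle of an optimal schedule with free length \(f\), short guests of total length \(\alpha\), and long guests of total length \(\beta\). Give it the cost \(c=\alpha+\beta+f\) if it is thin, and \(c=\alpha+\beta+\max\{2,f/2\}\) if it is thick. By Lemma~\ref{lem:chain}, the costs sum to at most \(C^*\).

A bundle with a short host is bare and contributes \(c\) to \(\Psi\). Any other bundle has at most \(\beta/3\) long guests and contributes at most
\[
\frac{f+1}{2}+\frac32\alpha+\frac76\beta.
\]
For a thick bundle, this is at most \(5c/4+\alpha/4\), and its short guests respect the capacity of the host. For a thin bundle, \((f+1)/2\le5f/4-1\), so the contribution is at most \(5c/4+(\alpha-4)/4\). Dropping one of its short guests, if there is one, leaves short guests of total length at least \(\alpha-3\) that respect the capacity. Summation gives the first inequality in \eqref{eq:packing}.

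The second inequality is clear if \(T=0\). Otherwise, every host rejects a short job in Step 1. For the \(i\)-th host, let \(\kappa_i\) be its capacity, \(V_i\) the length assigned to it, and \(g_i\) the job that it rejects. Let \(g_0\) be the shortest short job. Then
\[
\kappa_i<V_i+g_i,\qquad2<g_0\le g_1\le\cdots\le g_{k_0}<3.
\]
Let \(b\) be the last index with \(V_b=0\), or \(b=0\) if there is none. A short job that respects the capacity of one of the first \(b\) hosts has length at most \(\kappa_b<g_b\). Step 1 has therefore assigned it to one of these hosts. Consequently, no assignment gives them more than \(\sum_{i\le b}V_i\).

For \(i>b\), we have \(V_i\ge g_{i-1}\), and hence \(\kappa_i<2V_i+g_i-g_{i-1}\). These differences telescope, so \(V^*\le2V+1\).
\end{proof}

\begin{theorem}[Guarantee of the bundle rule]
\label{thm:rule}
For every integer \(s\ge1\), BR runs in \(O(n\log n)\) time and satisfies
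\[
\boxed{C_{\mathrm{BR}}\le\frac54C^*+8s.}
\]
No priority rule has a guarantee with a smaller coefficient of \(C^*\) and an additive term that depends only on \(s\).
\end{theorem}

\begin{proof}
The last claim follows from the first construction in Section~\ref{subsec:lower}. For the bound, let \(k\) be the final number of bundles and \(z\) their largest free length. The unassigned short jobs add \(T\) to the idle time and leave a closed schedule. By Lemma~\ref{lem:sorted}, every bundle then fits. This includes the last one when \(k\) is odd, since the gap before it is at most \(z-2\).

If \(z<9\), the pair differences sum to less than \(6\), and an unpaired last bundle adds less than \(9\) to \(I\). Thus, \(I\le T+k_0+14\). Lemma~\ref{lem:packing} gives
\[
C_{\mathrm{BR}}=\frac{E+I}{2}\le\frac54C^*+\frac14+7.
\]

Now let \(z\ge9\). Then \(T=0\), because otherwise all free lengths would be below \(6\) after Step 1. By Step 2, every host is longer than \(z-3\ge6\). If \(k=1\), the list is optimal. For \(k\ge2\), we show \(I\le C^*/2+6\), which suffices by \eqref{eq:lb}.

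If \(k=2\), then \(I=2+D\), where \(D\le z-3\) is the difference of the free lengths. If the bundle with the smaller free length is bare, then \(D<3\). Otherwise, both hosts and some guest have length at least \(D\), so \(C^*\ge2D\).

If \(k\ge3\), put \(\ell=\lceil k/2\rceil\), and consider the last bundle that is appended to a closed schedule. By Lemma~\ref{lem:sorted}, it is preceded by at most \(\ell-1\) pairs, each of which adds less than \(3\) to \(I\). By (L1) and (L3), the idle time added from this bundle onward equals the final gap plus one, which is at most \(z\). Hence \(I\le3(\ell-1)+z\). In an optimal schedule, \(\ell\) hosts share a machine, so
\[
C^*\ge\ell(z-3)\ge2(z-3)+6(\ell-2)\ge2I-12.\qedhere
\]
\end{proof}

\begin{corollary}
For \(s\ge4\), a polynomial-time priority rule attains \(\rho_{\mathrm{best}}(s)\). For \(s\le3\) and every fixed \(\varepsilon>0\), a polynomial-time priority rule has ratio at most \(\rho_{\mathrm{best}}(s)+\varepsilon\).
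\end{corollary}

\begin{proof}
If \(n\ge4/\varepsilon\), use BR. Since \(C^*\ge2n\), its ratio is at most \(5/4+\varepsilon\). Otherwise, try all lists and apply Theorem~\ref{thm:main}. For \(s\ge4\), take \(\varepsilon=1/52=\rho_{\mathrm{best}}(4)-5/4\).
\end{proof}

The enumeration has a very large constant and is not intended for practical use.

\section{Conclusion}
\label{sec:conclusion}

For problem \(P2,S1\mid s_j=t_j=s\mid C_{\max}\), the choice of the list can reduce the worst-case ratio of list scheduling to \(\max\{5/4,(8s+1)/(6s+2)\}\), and no further. Identical jobs are extremal for \(s\le3\). From \(s=4\) onward, the finer time grid admits a worse instance with three jobs. The bundle rule reaches the optimal asymptotic ratio \(5/4\). An algorithm with a better guarantee must produce schedules that LS cannot generate. In both of our constructions, the better schedule delays a job that could already be loaded.

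We have not determined whether a polynomial-time rule attains exactly \(5/4\) for \(s\le3\). The ratio of the best list for more machines, or for unequal loading and unloading times, also remains to be found.

\appendix

\section{An odd number of bundles}
\label{app:odd}

We use the notation of Section~\ref{sec:best}. Let \(k=2h+1\ge3\), and put
\[
d_j=f_{2j+1}-f_{2j},\qquad d=\sum_{j=1}^hd_j\le z-y\le D.
\]
The partial list \(B_2,\ldots,B_k\) is called the \emph{base list}. By Lemma~\ref{lem:sorted}, its idle time \(I_0\) and its gap \(\Delta_0\) satisfy
\begin{equation}
I_0\le k-1+d,\qquad\Delta_0\le1+d\le z-2.
\label{eq:base}
\end{equation}
For a bundle \(B\) with a guest \(g\), let \(B-g\) be the bundle without this guest. Its free length is at least \(z\), by Lemma~\ref{lem:balance}(a). Unless another reason is given, lower bounds on \(R\) come from Lemma~\ref{lem:balance}(b).

\subsection{Proof of Lemma~\ref{lem:wide}}

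Here \(D\ge1\). We distinguish five cases.

\paragraph{Case 1: \(\Delta_0<2\).}
All \(d_j\) are less than \(1\). List \(B_2,\ldots,B_{k-2}\), which leaves a closed schedule, and then \(B_1,B_k,B_{k-1}\). After \(B_k\), the gap is \(D+1\), and
\[
2\le D+1\le z-2<f_{k-1}-1.
\]
Hence \(B_{k-1}\) fits, and the last three bundles add \(x+f_{k-1}-z\le x\) to the idle time. With \(v=f_{k-2}\), we obtain
\[
X\le x-3+\sum_{j<h}d_j\le v-3.
\]
We need \(R\ge2v-10\). If \(k=3\), then \(v=x\), and two hosts share a machine, so \(R\ge2v-6\). If \(k\ge5\), the top three bundles and two others give
\[
R\ge\frac32(v-4)+(v-7)^+\ge2v-10.
\]

\paragraph{Case 2: \(2\le\Delta_0\le x-1\).}
The bundle \(B_1\) fits after the base list, and
\[
X\le d-1+x-2\Delta_0\le z-5.
\]
This list is good if \(z\le7\). If \(z>7\), we use that \(h+1\) hosts share a machine:
\[
C^*\ge(h+1)(z-3)\ge2(z-3)+4(h-1).
\]
Thus, \(R\ge2z-12\), and the list is good.

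\paragraph{Case 3: \(\Delta_0>x-1\), and \(B_1\) is bare.}
Then \(d\le D<3\). Append the job \(x\) to the base list. Since \(\Delta_0>2\) and \(x<\Delta_0+1\), rule (L2) or (L4) applies, and the idle time decreases. Hence \(X\le d-1<2\).

\paragraph{Case 4: \(\Delta_0>x-1\), and \(B_1\) has a long guest \(g\).}
Append \(B_1-g\) and then \(g\) to the base list. By \eqref{eq:base}, the bundle fits and leaves the gap \(x+g-\Delta_0\in[2,g+1)\). Therefore, \(g\) is inserted by (L3) or (L4).

The two steps together change the idle time by \(-x\) in the first case, and by \(x+2-2\Delta_0<4-x\le1\) in the second. Hence \(X\le d\le D\), and the list is good by Lemma~\ref{lem:balance}(c).

\paragraph{Case 5: \(\Delta_0>x-1\), and \(B_1\) has a short guest \(g_1\).}
Lemma~\ref{lem:balance}(a) and \(z-y\ge d\ge\Delta_0-1\) give
\begin{equation}
D\le g_1<3,\qquad z>x+y-2.
\label{eq:case5}
\end{equation}
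Put \(w=f_{k-1}\).

\smallskip
\emph{Case 5a: some \(B_i\) with \(1<i<k\) is bare and has \(f_i<y+1\).}
Begin with \(B_1,B_k\). The idle time is then \(2+D\), and the gap is \(D+1\ge2\). Append \(B_i\). Since \(f_i\ge3>D\), rule (L3) or (L4) applies.

Under (L3), the gap becomes \(f_i-D-1<y-D<2\), by \eqref{eq:case5}, and the idle time becomes \(f_i-D<3\). Under (L4), the idle time becomes \(4+D-f_i\le D+1\). The schedule is closed in both cases.

Append the other \(k-3\) bundles in sorted order. With \(\tau=w-y\le D\), we get
\[
X\le(D-2)^++\tau.
\]
If \(D\le2\), then \(X\le2\). Otherwise, \(z\ge D+3\), \(w\ge\tau+3\), and \(\tau\le D<3\) give
\[
R\ge g_1+\frac{z-4}{2}+\frac{w-4}{2}
\ge\frac{3D+\tau}{2}-1
\ge2D+2\tau-8\ge2X-4.
\]

\smallskip
\emph{Case 5b: there is no such bundle.}
Then \(B_2\) has a guest \(g_2\). Let \(g<3\) be the shorter of \(g_1\) and \(g_2\). Let \(Q\in\{B_1,B_2\}\) be the bundle containing \(g\), let \(P\) be the other one, and let \(p\) be the free length of \(P\). Begin the list with
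\[
P,\quad B_k,\quad Q-g,\quad g.
\]
After \(B_k\), the gap is \(z-p+1\), which lies in \([2,z-2]\) by \eqref{eq:case5}. Hence \(Q-g\) fits. It leaves the idle time \(x+y-z+g\) and the gap
\[
x+y-z+g-1\in[2,g+1).
\]
Rule (L5) therefore applies to \(g\). It closes the schedule with idle time \(x+y-z+2g\).

If \(k=3\), then \(X<2g-1<g+2\), and the guests \(g_1,g_2\) give \(R\ge2g\). The list is good.

If \(k\ge5\), append \(B_3,\ldots,B_{k-1}\). Put \(\chi=1\) if \(B_3\) has a guest, and \(\chi=0\) otherwise. In the latter case \(f_3\ge y+1\), so \(y-f_3\le\chi-1\) always holds. Using \(2g-3<g\), we obtain
\[
X\le x+y-z+2g-3+(w-f_3)<g+\chi+x-1-(z-w).
\]
On the other hand, \(R\ge2g+2\chi+(z-4)/2+(w-4)/2\), and hence
\[
2+\frac R2\ge g+\chi+\frac z2-\frac{z-w}{4}.
\]
Since \(z/2>x-1\) by \eqref{eq:case5}, this list is good as well.\qed

\subsection{Proof of Lemma~\ref{lem:narrow}}

Here \(D<1\). All free lengths are multiples of \(1/s\), so
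\begin{equation}
3d\le3D\le3-\frac3s\le2+\theta.
\label{eq:grid}
\end{equation}
The base list leaves a closed schedule. Let \(\pi\) be the base list followed by \(B_1\). Its excess satisfies
\begin{equation}
X\le x+d-1.
\label{eq:narrowX}
\end{equation}

\paragraph{Case 1: no move was made in Section~\ref{subsec:balanced}.}
The bundles are those of an optimal schedule. We claim that
\begin{equation}
2C^*-E\ge4-2D,\qquad C^*\ge2x+4(h-1).
\label{eq:structure}
\end{equation}

The jobs of a chain have total length \(2\Gamma+\sum_i\varphi_i\). By \eqref{eq:chain}, the chain therefore contributes \(2+\sum_i\eta_i\) to \(2C^*-E\). This proves the first inequality if there are at least two chains. A single chain has \(k\ge3\) hosts. In it, \(o_1\le\varphi_2-o_2\le z-2\), so
\[
\eta_1\ge x-1-(z-2)=1-D.
\]
By symmetry, \(\eta_k\ge1-D\), and the first inequality follows.

If \(x\ge4\), the second inequality follows from \(C^*\ge(h+1)x\). Let \(x<4\), and choose a chain with an odd number \(m\) of hosts. Its duration is at least \(2x+2(m-3)\). For \(m=1\), this holds because \(x>2x-4\). For \(m\ge3\), the hosts in odd positions are disjoint, the first and the last have length at least \(x\), and the other \((m-3)/2\) have length at least \(4\). The remaining chains take at least \(2(k-m)\) time units, by Lemma~\ref{lem:chain}. This proves \eqref{eq:structure}.

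Combining \eqref{eq:grid}--\eqref{eq:structure}, we get
\[
C_\pi\le\frac E2+\left(h+\frac x2\right)+\frac d2
\le(C^*-2+D)+\left(\frac{C^*}{4}+1\right)+\frac D2
\le\frac54C^*+\frac\theta2.
\]

Finally, let \(s\ge4\). If \(h\ge2\) or \(x\ge3+1/s\), then \eqref{eq:structure} gives \(C^*\ge6+2/s\). Otherwise, \(k=3\), \(x=3\), and \(z<4\). No chain can then have three hosts, so there are at least two chains. Equation \eqref{eq:chain} gives \(C^*\ge2+9/2\ge6+2/s\).

\paragraph{Case 2: a move was made.}
There is a guest, so \(n\ge4\) and \(C^*\ge8\ge6+2/s\). Let \(G>2\) be the total guest length. By \eqref{eq:excess} and \eqref{eq:narrowX}, the list \(\pi\) has the required makespan whenever
\begin{equation}
R\ge2x+2d-6-2\theta.
\label{eq:need}
\end{equation}

If \(x<4\), then \(z<5\), and Lemma~\ref{lem:balance}(d) provides a long guest. Thus,
\[
R\ge3+\frac{z-4}{2}\ge1+\frac{x+d}{2}.
\]
This implies \eqref{eq:need}, because \(3(x+d)<14+\theta\).

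If \(x\ge4\), then \(E=2G+\sum_if_i\ge2G+kx+d\). From \eqref{eq:lb} and \eqref{eq:grid}, we obtain
\[
R-(2x+2d-6)\ge G-1-\frac{3d}{2}+\frac{(k-4)(x-4)}{2}
\ge G-2+\frac{(k-4)(x-4)}{2}-\frac\theta2.
\]
Hence \eqref{eq:need} holds if \(k\ge5\), and also if \(k=3\) and \(x\le2G\).

It remains to consider \(k=3\) and \(x>2G\). Two of the three hosts share a machine. If at least two bundles have guests, this gives \(C^*\ge2x+2\), and \eqref{eq:need} follows from \(d<1\).

Otherwise, exactly one bundle \(Q\) has guests. Let \(q\) be its free length, let \(g\) be one of its guests, and let \(a\le b\) be the two bare jobs. The host of \(Q\) is longer than \(q+2>b\), so \(C^*\ge a+b\). We replace \(\pi\) by the list
\[
a,\quad Q-g,\quad b,\quad g.
\]
The bundle \(Q-g\) fits. It leaves the idle time \(2+q+g-a\) and the gap \(g+1+q-a\in(g,g+2)\). Since \(b>2g>g+2\), the job \(b\) is inserted by (L3) or (L4). The last job adds at most \(g\) to the idle time.

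Under (L4), we get \(I\le4+(q-a)+(2g-b)<5\), so \(X<2\). Under (L3), we get \(I\le a+b-q\). Since \(q>(a+b)/2-1\) and \(R\ge a+b-6\), it follows that
\[
X<\frac{a+b}{2}-2<2+\frac R2.
\]
The list is good in both cases.\qed

\begin{thebibliography}{99}

\bibitem[Coffman et~al.(1978)]{coffman1978}
Coffman, E.~G., Leung, J.~Y.-T., Ting, D.~W. (1978). Bin packing: maximizing the number of pieces packed. \emph{Acta Informatica} 9, 263--271.

\bibitem[Elidrissi et~al.(2023)]{elidrissi2023}
Elidrissi, A., Benmansour, R., Hasani, K., Werner, F. (2023). Scheduling on parallel machines with a common server in charge of loading and unloading operations. arXiv:2306.16669.

\bibitem[Finn and Horowitz(1979)]{finn1979}
Finn, G., Horowitz, E. (1979). A linear time approximation algorithm for multiprocessor scheduling. \emph{BIT} 19, 312--320.

\bibitem[Graham(1966)]{graham1966}
Graham, R.~L. (1966). Bounds for certain multiprocessing anomalies. \emph{Bell System Technical Journal} 45, 1563--1581.

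\bibitem[Graham(1969)]{graham1969}
Graham, R.~L. (1969). Bounds on multiprocessing timing anomalies. \emph{SIAM Journal on Applied Mathematics} 17, 416--429.

\bibitem[Hall et~al.(2000)]{hall2000}
Hall, N.~G., Potts, C.~N., Sriskandarajah, C. (2000). Parallel machine scheduling with a common server. \emph{Discrete Applied Mathematics} 102, 223--243.

\bibitem[Hasani and Werner(2026a)]{hasani2026a}
Hasani, K., Werner, F. (2026a). Minimizing the makespan approximately on two identical parallel machines with a loading--unloading server. arXiv:2608.18837.

\bibitem[Hasani and Werner(2026b)]{hasani2026b}
Hasani, K., Werner, F. (2026b). Parallel machine scheduling with a single server and loading-unloading operations. arXiv:2608.12087.

\bibitem[Jiang et~al.(2015)]{jiang2015}
Jiang, Y., Zhang, Q., Hu, J., Dong, J., Ji, M. (2015). Single-server parallel-machine scheduling with loading and unloading times. \emph{Journal of Combinatorial Optimization} 30, 201--213.

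\bibitem[Kravchenko and Werner(1997)]{kravchenko1997}
Kravchenko, S.~A., Werner, F. (1997). Parallel machine scheduling problems with a single server. \emph{Mathematical and Computer Modelling} 26(12), 1--11.

\end{thebibliography}

\end{document}
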